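# On Instantaneous Relaying for Gaussian Relay Chain Networks with Correlated Noises

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a Gaussian relay chain with independent noises, relay delay has no effect on capacity. This paper asks what the capacity becomes when the noises are correlated across nodes and the relays act without delay. The chain has $n$ real scalar hops, average power constraints, and noises that are i.i.d. in time with an arbitrary nonsingular covariance. Its capacity is shown to be within $\frac12\log_2 n+0.255$ bits of that of the weakest hop, where each hop is evaluated as if all the other noises, upstream and downstream, were known. Memoryless time-varying sawtooth relays achieve this rate, which can exceed the classical cut-set bound by any amount. The rate is asymptotically exact, constant included, on a family of chains. Finally, the largest gain that lookahead can offer over instantaneous relaying is $\frac12\log_2 n+O(1)$ bits, and one symbol of lookahead per relay attains it up to a constant.

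## I. Introduction

Much of what is known about the capacity of Gaussian relay networks takes the form of approximations. For independent noises, quantize-map-and-forward [1] and noisy network coding [2] reach the cut-set bound up to a gap that depends only on the number of nodes.

Less is known for correlated noises. Zhou and Yu obtained a constant gap for the three-node channel [3]. For a four-node chain, they showed that Gaussian noisy network coding can have an unbounded gap [4]. They also gave a concatenated scheme that is within half a bit of capacity when the destination noise is independent of the others. Guo, Draper, and Yu [5] recently used scalar modulo quantization for primitive relay and diamond channels with correlated noises.

The cut-set bound in [4] assumes that each relay uses only its past observations. On a chain this assumption looks harmless, since there is only one path and delay merely shifts the signal in time. But delay also misaligns the noise samples. Relays without delay and relays with lookahead were studied in [6]–[8], and sawtooth relay maps in [9]. Fong and Yeung [10] gave a three-node example in which a zero-delay relay increases capacity by neutralizing a correlated noise. This leads to the question of this paper. What is the capacity of a chain with arbitrarily correlated noises when the relays are instantaneous, and how much more can be gained if they look ahead?

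The answer is that every hop can be cleaned of everything the other noises reveal about it, on all hops at once, at a total cost of at most $\frac12\log_2(\pi en/6)$ bits. For the four-node chain, this gives the instantaneous capacity to within $1.05$ bits for every nonsingular covariance. Two converses follow. The first shows that the achievable rate is asymptotically exact on a family of chains. The second exhibits chains whose instantaneous capacity is bounded by an absolute constant, while one symbol of lookahead gives $\frac12\log_2 n-O(1)$ bits.

The closest earlier rate is that of Song and Devroye [11]. They treat two hops with block processing and one interference known at the source or the destination, and obtain the two-hop form of $R^*$ below. The present scheme applies the modulo-lattice precoding of Erez, Shamai, and Zamir [12] at every hop. The difficulty is to choose one set of scalar weights that suits all the hops. It is resolved by the recent solution of the strong polarization problem [13], [14].

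## II. Channel Model

Node $0$ is the source, nodes $1,\dots,n-1$ are relays, and node $n$ is the destination:
$$Y_i=h_iX_{i-1}+Z_i,\qquad i=1,\dots,n.$$
All quantities are real and $h_i\ne0$. The noise vector is i.i.d. in time with law $\mathcal N(0,K)$, where $K$ is positive definite. The gains and $K$ are known to all nodes. Over a block of length $N$, each input satisfies $\frac1N\sum_t\mathbb EX_i(t)^2\le1$. The message is denoted by $M$.

With *lookahead* $L$, the symbol $X_i(t)$ is a function of the symbols received by relay $i$ up to time $t+L$. Let $C_L$ be the capacity. The case $L=-1$ is the classical model, $L=0$ is *instantaneous* relaying, and
$$C_{-1}\le C_0\le C_1\le\dots\le C_\infty .$$

Logarithms are natural unless bits are mentioned. Define
$$\gamma_i=\frac{h_i^2}{\operatorname{Var}(Z_i\mid Z_j,\ j\ne i)}=h_i^2(K^{-1})_{ii},$$
$$\overline C=\min_i\frac12\log(1+\gamma_i),\qquad R^*=-\frac12\log\sum_{i=1}^n\frac1{1+\gamma_i},\qquad \kappa=\frac12\log\frac{\pi e}{6}.$$
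Note that $R^*\ge\overline C-\frac12\log n$, and that $\kappa$ is less than $0.255$ bit.

## III. Suboptimality of Conventional Relaying

We start with an upper bound, obtained by a standard genie argument. Fix $i$ and let $Z_{-i}$ collect the noise sequences of all other hops. For any lookahead, the sequence $X_{i-1}$ is a function of $(M,Z_{-i})$, and the sequence $Y_n$ is a function of $(Y_i,Z_{-i})$. Hence
$$I(M;Y_n)\le I(M;Y_i\mid Z_{-i})\le\frac N2\log(1+\gamma_i),$$
and Fano's inequality gives
$$C_\infty\le\overline C. \tag{1}$$
When $K$ is diagonal, decode-and-forward achieves $\overline C$ for every $L$.

Now consider the four-node chain with unit noise variances, in which $Z_1$ and $Z_3$ have correlation $\rho$ and $Z_2$ is independent of both. Put $\gamma=1/(1-\rho^2)$, $h_1=h_3=1$, and $h_2^2=\gamma$. Then $\overline C=\frac12\log(1+\gamma)$, which is unbounded as $\rho\to1$. The usual strategies fall far below it.

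- With delayed relays, the cut around the destination limits the rate to half a bit.
- If either relay decodes the message, the first hop limits the rate to half a bit, whatever the lookahead.
- With instantaneous amplify-and-forward using fixed gains, $X_2=aY_1+a'Z_2$. If the source power is $p$, then $a^2(1+p)\le1$, so the received signal power is $a^2p\le2(1-|a|)$. The noise variance is at least $\max\{(1-|a|)^2,1/\gamma\}\ge(1-|a|)/\sqrt\gamma$. The rate is therefore at most $\frac12\log(1+2\sqrt\gamma)$, about half of $\overline C$.

## IV. A Near-Optimal Sawtooth Scheme

The bound (1) is nevertheless always approximately achievable.

**Theorem 1.** *For every chain in Section II,*
$$C_0\ge R^*-\kappa\ge\overline C-\tfrac12\log n-\kappa,\qquad C_\infty\ge R^*.$$
*The first rate is achieved with relays that apply a time-varying function to the current received symbol only.*

The weights of the scheme come from the following lemma. It is a coordinatewise form of the weighted strong polarization inequality [14], and its proof is the argument of Martínez and Ortega-Moreno [13].

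The proof uses the Euler–Jacobi theorem [13, Lemma 3.1]. If polynomials $F_1,\dots,F_n$ of degrees $d_i$ have exactly $\prod d_i$ common zeros in $\mathbb C^n$, each with nonzero Jacobian determinant $J$, then $\sum g/J=0$ over these zeros for every polynomial $g$ with $\deg g<\sum d_i-n$.

**Lemma 1.** *For any $p_1,\dots,p_n>0$, there is a finitely supported random vector $b\in\mathbb R^n$ with nonzero entries such that*
$$b^{\mathsf T}Kb=\sum_ip_i\ \text{ always},\qquad \mathbb E\,b_i^{-2}=\frac1{p_i(K^{-1})_{ii}}\ \text{ for each } i.$$

*Proof.* Consider the $n$ quadratic equations $b_i(Kb)_i=p_i$. Every solution has nonzero entries and satisfies $b^{\mathsf T}Kb=\sum p_i$.

The imaginary part $y$ of a solution satisfies $(Ky)_i=-p_iy_i/|b_i|^2$. Thus $y^{\mathsf T}Ky\le0$, and all solutions are real. They are the critical points of $\frac12b^{\mathsf T}Kb-\sum p_i\log|b_i|$. On each open orthant this function is strictly convex and tends to infinity at the boundary and at infinity. There are therefore exactly $2^n$ solutions. The Jacobian determinant at a solution is $\Delta(b)\prod_ib_i$, where
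$$\Delta(b)=\det\big(K+\operatorname{diag}(p_i/b_i^2)\big)>0 .$$

Choose a solution with probability proportional to $1/\Delta(b)$. The Euler–Jacobi theorem with $g=\prod_{l\ne i,k}b_l$ gives $\mathbb E[1/(b_ib_k)]=0$ for $i\ne k$. Finally, $b_i=\sum_k(K^{-1})_{ik}p_k/b_k$. Dividing by $b_i$ and taking expectations proves the lemma. ∎

*Proof of Theorem 1.* Let $\alpha_i=\gamma_i/(1+\gamma_i)$, and apply Lemma 1 with $p_i=\alpha_i^2/\gamma_i$. Let $[\,\cdot\,]$ denote reduction modulo $2\sqrt3$ into $[-\sqrt3,\sqrt3)$. In each time slot, draw a fresh $b$ and independent dithers $D_1,\dots,D_n$ uniform on this interval, all known to every node.

To carry a code symbol $V$, the source and the relays form
$$U_1=[V+D_1],\qquad U_{i+1}=[\,b_iY_i-D_i+D_{i+1}],$$
and node $i-1$ sends
$$X_{i-1}=\frac{\alpha_i}{b_ih_i}\,U_i .$$
Because each $U_i$ contains a fresh dither, the $U_i$ are i.i.d. uniform with unit variance and independent of $(V,b,Z)$. By Lemma 1, $\mathbb EX_{i-1}^2=\alpha_i^2/(p_i\gamma_i)=1$.

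Since $b_iY_i=U_i+(\alpha_i-1)U_i+b_iZ_i$, the destination obtains
$$[\,b_nY_n-D_n]=[V+\nu],\qquad \nu=\sum_i(\alpha_i-1)U_i+b^{\mathsf T}Z. \tag{2}$$
The noise $\nu$ is independent of $V$, and
$$\mathbb E\nu^2=\sum_i\Big((1-\alpha_i)^2+\frac{\alpha_i^2}{\gamma_i}\Big)=\sum_i\frac1{1+\gamma_i}.$$
A uniform input to the memoryless channel (2) therefore achieves at least
$$\log(2\sqrt3)-\tfrac12\log(2\pi e\,\mathbb E\nu^2)=R^*-\kappa .$$
The inputs are bounded and i.i.d. in time, so their empirical powers concentrate. After an arbitrarily small power back-off, the shared randomness can be fixed to give a deterministic code.

With lookahead, hold $b$ fixed over blocks of $d$ slots and reduce modulo a $d$-dimensional lattice with unit second moment per dimension. The same calculation replaces $\kappa$ by $\frac12\log(2\pi eG_d)$, where $G_d$ is the normalized second moment. There are lattices with $G_d\to1/(2\pi e)$ [15], so $C_\infty\ge R^*$. ∎

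## V. Tightness of the Achievable Rate

The rate in Theorem 1 has two losses: the residual noises add up, and scalar processing costs $\kappa$. Both are unavoidable on the following chain.

Let $n=2m$. For $j=1,\dots,m$, take independent $S_j\sim\mathcal N(0,\sigma^2)$ and $W_j\sim\mathcal N(0,w_j)$, and set
$$Z_j=S_j,\qquad Z_{m+j}=S_j+W_j,\qquad h_j=\sigma,\qquad h_{m+j}=1 .$$
Then $\gamma_{m+j}=1/w_j$ and $\gamma_j\ge\sigma^2/w_j$. Put $w=\sum w_j$. In this section $m$ is fixed, and $o(1)$ refers to letting first $\sigma\to\infty$ and then $w\to0$. In particular, $R^*=-\frac12\log w+o(1)$.

**Theorem 2.** *For this chain, $C_0=R^*-\kappa+o(1)$ and $C_\infty=R^*+o(1)$. Consequently, over all chains with $n\ge2$ hops,*
$$\tfrac12\log\lfloor n/2\rfloor+\kappa\ \le\ \sup(\overline C-C_0)\ \le\ \tfrac12\log n+\kappa,$$
*and the same bounds without $\kappa$ hold for $\sup(\overline C-C_\infty)$.*

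*Proof.* By Theorem 1, only the converses are needed. Symbols denote length-$N$ sequences until Step 3.

*Step 1: a recursion along the chain.* Let $T_j=(M,S_{j+1},\dots,S_m)$ and $r_j=\frac1NI(T_j;Y_{m+j})$ for $j\ge1$, and put $r_0=\infty$. By Fano's inequality, it suffices to bound $r_m$.

Fix $j$ and write $X=X_{m+j-1}$, $S=S_j$, and $T=T_j$. With $G$ an independent standard Gaussian sequence, define for $u>0$
$$Y'=S+X+\sqrt u\,G,\qquad f(u)=\exp\Big(\frac2N\big(h(Y'\mid T)-h(S)\big)\Big).$$
Costa's inequality [16] states that $u\mapsto\exp(\frac2Nh(V+\sqrt uG))$ is concave for every square-integrable $V$ independent of $G$. A geometric mean of positive concave functions is concave, so $f$ is concave.

Since $I(S;X\mid T)\le Nr_{j-1}$, conditioning on $X$ gives $f(0^+)\ge e^{-2r_{j-1}}$. The Gaussian upper bound on $h(Y_{m+j})$ gives $e^{-2r_j}\ge\lambda f(w_j)$, where $\lambda=\sigma^2/((\sigma+1)^2+w)$.

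Now take $u=\sqrt w$ with $w<1$, and suppose that $f(u)\ge au$ for every $j$. Concavity yields
$$e^{-2r_j}\ge\lambda\big((1-w_j/u)\,e^{-2r_{j-1}}+aw_j\big).$$
Iterating,
$$e^{-2r_m}\ge\lambda^m(1-\sqrt w)\,aw. \tag{3}$$

*Step 2: unlimited lookahead.* We have
$$h(S)-h(Y'\mid T)=h(S\mid Y',T)-h(Y'\mid S,T)\le h(X+\sqrt uG)-h(\sqrt uG). \tag{4}$$
The right side is at most $\frac N2\log\frac{1+u}u$. So $a=1/(1+u)$ is admissible, and (3) gives $C_\infty\le R^*+o(1)$.

*Step 3: instantaneous relays.* We show that $a=\pi e/6-o(1)$ is admissible. This is a version of the high-SNR causal dirty-paper converse of [12], and we include a proof.

Expand $h(Y'\mid T)$ by the chain rule. In the term for time $t$, condition on all the underlying variables except the symbols of $S$ and $G$ from time $t$ on. Averaging over $t$ leaves a scalar problem in which $S$, $G$, and the conditioning variable $\Theta$ are independent, $X$ is a function of $(S,\Theta)$, and $\mathbb EX^2\le1$. In this problem
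$$h(S)-h(Y'\mid\Theta)=h(S\mid Y',\Theta)-\tfrac12\log(2\pi eu).$$
It therefore suffices to prove that $h(S\mid Y',\Theta)\le\frac12\log12+o(1)$, uniformly over $X$.

Round $S+X$ to the nearest point $Q$ of a grid of step $u^{1/4}$ with an independent uniform offset, and include the offset in $\Theta$. Then $\mathbb E(S-Q)^2\le(1+u^{1/4})^2$. Let $\mathcal E$ be an independent standard exponential variable, and let $\Lambda=S^2/(2\sigma^2)+\mathcal E$. We have
$$h(S\mid Y',\Theta)\le H(Q\mid Y',\Theta)+h(S\mid Q,\Lambda,\Theta)+I(S;\Lambda\mid Q,\Theta).$$

The grid indices of $S+X$ and $Y'$ differ by an integer whose mean absolute value is at most $u^{1/4}$. Hence the first term is $o(1)$.

Given $\Lambda$, the variable $S$ is uniform on an interval. Given $(Q,\Lambda,\Theta)$, it is therefore uniform on a set. If this set has measure $\ell$, the conditional mean of $(S-Q)^2$ is at least $\ell^2/12$. By Jensen's inequality, the second term is at most $\frac12\log12+o(1)$.

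The third term is at most $h(\mathcal E+\xi)-1$, where $\xi=(S^2-Q^2)/(2\sigma^2)$ and $\mathbb E|\xi|=O(1/\sigma)$. For $0<\epsilon\le1$, comparison with the density proportional to $e^{-\max(x,-x/\epsilon)}$ bounds this by $\log(1+\epsilon)+\mathbb E|\xi|/\epsilon$. Taking $\epsilon=\sigma^{-1/2}$ shows that it is $o(1)$.

Thus (3) gives $C_0\le R^*-\kappa+o(1)$. The lower bounds on the suprema follow by taking equal $w_j$. For odd $n$, append a sufficiently strong hop with independent noise, which preserves $\overline C$ and cannot increase capacity. ∎

## VI. The Value of Lookahead

On the chain of Section V, lookahead is asymptotically worth only $\kappa$. One might expect the gain to be bounded in general, but it is not.

**Theorem 3.** *There is an absolute constant $c$ such that, for every $n$ and over all $n$-hop chains,*
$$\tfrac12\log n-c\ \le\ \sup(C_1-C_0)\ \le\ \sup(C_\infty-C_0)\ \le\ \tfrac12\log n+\kappa .$$

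The upper bound follows from (1) and Theorem 1. For the lower bound, by enlarging $c$ we may assume that $n=m+3$ with $m\ge1000$. Let
$$v_k=\big(\cos(k\pi/m),\ \sin(k\pi/m)\big).$$
These directions form the planar extremal configuration for strong polarization, noticed by Ball and Frenkel (see [13]). Let $Z_1,\dots,Z_{m+1}$ be i.i.d. $\mathcal N(0,\sigma^2)$, and let
$$(Z_{m+2},Z_{m+3})=\sum_{k=1}^{m+1}v_kZ_k+W,$$
with $W\sim\mathcal N(0,I_2)$ independent. All gains equal $\sqrt m$. We absorb them into the inputs, so that $Y_k=X_{k-1}+Z_k$ with power constraint $m$.

### A. One Symbol of Lookahead

Regard two consecutive slots as one complex symbol. Run the scheme of Section IV with a square lattice of second moment $m$ per real dimension, with $X_{k-1}=U_k/b_k$, and with the fixed weights
$$b_k=e^{\mathrm ik\pi/m}\quad(k\le m+1),\qquad b_{m+2}=-1,\qquad b_{m+3}=-\mathrm i .$$
The power constraints hold because $|b_k|=1$. The total noise is $\sum b_kZ_k=-(W_1+\mathrm iW_2)$, which has variance $2$ per real dimension. Hence, for every $\sigma$,
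$$C_1\ge\tfrac12\log(m/2)-\kappa. \tag{5}$$
It remains to show that $C_0$ is at most an absolute constant when $\sigma$ is large.

### B. Reduction to a Single Slot

Let $S=\sum_{k\le m}v_kZ_k$, so that $h(S)=\log(\pi em\sigma^2)$. The destination's sequence is a function of the sequences $Y_{m+1}$ and $\Xi=(Z_{m+2},Z_{m+3})-v_{m+1}Y_{m+1}$. We have
$$\Xi=S-v_{m+1}X_m+W=-v_1X_0+\sum_{k=1}^m(v_kY_k-v_{k+1}X_k)+W. \tag{6}$$

Let $\mathcal F_t$ consist of $M$ and all noises before time $t$. By the power constraints, the joint entropy per slot of $(Y_{m+1},\Xi)$ is at most $h(Z_{m+1})+h(S)+o(1)$ as $\sigma\to\infty$, uniformly over codes. Also, $h(Y_{m+1}(t)\mid\Xi(t),\mathcal F_t)\ge h(Z_{m+1})$. Therefore
$$\frac1NI(M;Y_n)\le\frac1N\sum_t\big(h(S)-h(\Xi(t)\mid\mathcal F_t)\big)+o(1). \tag{7}$$

Given $\mathcal F_t$, an instantaneous code sends a constant $X_0=x_0$ and uses scalar maps $X_k=f_k(Y_k)$. Call such a choice a *strategy*. Its *energy* is $x_0^2+\sum_{k=1}^mP_k$, where $P_k=\mathbb Ef_k(Y_k)^2$. Let $F_\sigma(B)$ be the supremum of $h(S)-h(\Xi)$ over strategies of energy at most $B$. The argument of (4) gives
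$$F_\sigma(B)\le\tfrac12\log(1+B). \tag{8}$$

**Lemma 2.** *There is an absolute constant $c_0\ge0$ such that, for every $B\ge1$,*
$$\limsup_{\sigma\to\infty}F_\sigma(B)\le\log(1+\sqrt B/m)+c_0 .$$

The lemma implies the theorem. Averaged over $t$ and $\mathcal F_t$, the energy is at most $m(m+1)$. By (8), energies above an integer $B_0$ contribute at most $m(m+1)\log(1+B_0)/(2B_0)$ to (7). Fix $B_0$ so that this is less than $1$. Round the other energies up to positive integers, and apply Lemma 2 to these finitely many values. Jensen's inequality then gives, for large $\sigma$,
$$C_0\le\log\big(1+\sqrt{m^2+m+1}/m\big)+c_0+2\le c_0+4 .$$
Together with (5), this proves Theorem 3.

### C. Proof of Lemma 2

The proof uses Halász's level-set method for characteristic functions [17]. The frequencies that survive all the relays either lie on a line or span the plane. In the first case, the hops nearly orthogonal to that line force them apart. In the second, their sums are too numerous to pass through a typical hop unless the frequencies are few.

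Write $\lesssim$ for inequality up to an absolute constant. Fix $m$ and $B$, and take a sequence of strategies with $\sigma\to\infty$ that attains the limit superior. All limits, and the word "eventually", refer to a fixed free ultrafilter on this sequence, so that bounded sequences converge.

*Step 1: passing to independent observations.* Let $\mathbb P$ be the true law of $(Y_1,\dots,Y_m,W)$. Let $\mathbb Q$ be the law under which the $Y_k$ are i.i.d. $\mathcal N(0,\sigma^2)$ and independent of $W$. The chain rule gives $D(\mathbb P\|\mathbb Q)\le B/(2\sigma^2)$. By Pinsker's inequality, the total variation distance is at most $\sqrt B/(2\sigma)$.

Let $p$ and $q$ be the densities of the last expression in (6) under these two laws. By Jensen's inequality,
$$-h(\Xi)=D(p\|q)+\int p\log q\le2D(p\|q)+\log\int q^2,$$
and $D(p\|q)\to0$ by data processing. Let $\phi_k$ be the characteristic function of $\eta_k=v_kY_k-v_{k+1}f_k(Y_k)$ under $\mathbb Q$. By Plancherel's theorem, it suffices to prove that eventually
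$$\int_{\mathbb R^2}e^{-|\omega|^2}\prod_{k=1}^m|\phi_k(\omega)|^2\,d\omega\ \lesssim\ \frac{1+\sqrt B/m}{m\sigma^2}. \tag{9}$$

Using $|e^{\mathrm ix}-1|\le\min(2,|x|)$ and the total variation bound,
$$|\phi_k(\omega)|\le e^{-\sigma^2\langle\omega,v_k\rangle^2/2}+|\langle\omega,v_{k+1}\rangle|\sqrt{P_k}+\sqrt B/\sigma. \tag{10}$$
Define
$$d_k=(1-|\phi_k|^2)^{1/2},\qquad \Psi(\omega)=|\omega|^2+\sum_{k=1}^md_k(\omega)^2,\qquad \Omega_s=\{\Psi\le s\}.$$
If $\eta_k'$ is an independent copy of $\eta_k$, then $2d_k(\omega)^2=\mathbb E|1-e^{\mathrm i\langle\omega,\eta_k-\eta_k'\rangle}|^2$. Hence each $d_k$, and also $\sqrt\Psi$, is even and subadditive. The integrand in (9) is at most $e^{-\Psi}$.

*Step 2: from area to counting.* Fix an integer $s$ with $1\le s\le s_0=\lfloor m/1000\rfloor$, and put $\delta=1/(2m\sqrt B)$. For $|\omega|\le\delta$ and large $\sigma$, the last two terms of (10) sum to at most $1/m$. Use $d_k^2\ge1-|\phi_k|$, the concavity of $1-e^{-x}$, and $\sum_k\langle\omega,v_k\rangle^2=m|\omega|^2/2$ to get
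$$\Psi(\omega)\ge\frac m2\big(1-e^{-\sigma^2|\omega|^2/2}\big)-1 .$$
If such an $\omega$ lies in $\Omega_{4s}$, it follows that $|\omega|^2\le40s/(m\sigma^2)$.

Take a maximal $\delta$-separated subset of $\Omega_s$. These subsets lie in the disc of radius $\sqrt s$, so they converge to a finite set $A$ and eventually have $|A|$ points. Every point of $\Omega_s$ differs from a chosen point by an element of $\Omega_{4s}$ of norm at most $\delta$. Thus, eventually,
$$\operatorname{area}(\Omega_s)\lesssim\frac{s|A|}{m\sigma^2}. \tag{11}$$

Steps 3 and 4 show that
$$|A|\lesssim s(1+\sqrt B/m). \tag{12}$$
In those steps $P_k$ denotes its limit, so $\sum P_k\le B$. By (10), whenever $\omega^\sigma\to\omega$,
$$\langle\omega,v_k\rangle\ne0\ \text{ and }\ |\langle\omega,v_{k+1}\rangle|\sqrt{P_k}\le\tfrac12\quad\Longrightarrow\quad\lim d_k(\omega^\sigma)^2\ge\tfrac34. \tag{13}$$

*Step 3: $A$ is collinear.* A nonzero difference $\omega$ of two points of $A$ is a limit of points of $\Omega_{4s}$. So the hypothesis of (13) holds for at most $16s/3$ indices $k$.

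The directions are equally spaced, so at least $16s$ indices satisfy $|\langle\omega,v_{k+1}\rangle|\le8\pi s|\omega|/m$. At least $8s$ of them have $P_k\le B/(8s)$, and at most one has $\langle\omega,v_k\rangle=0$. Since $8s-1>16s/3$, we must have
$$\frac{8\pi s|\omega|}m\sqrt{\frac B{8s}}>\frac12 .$$
The points of $A$ are therefore spaced $\gtrsim m/\sqrt{sB}$ apart on a segment of length at most $2\sqrt s$. This gives (12).

*Step 4: $A$ is not collinear.* Let $\ell=\lfloor\sqrt{m/(100s)}\rfloor\ge3$, and let $\ell A$ be the set of sums of $\ell$ points of $A$. We first use a standard sumset count (cf. [18]). The convex hull of $A$ has a triangulation with vertex set $A$ and at least $|A|-2$ triangles. Each triangle, dilated by $\ell$, contains at least $\binom{\ell-1}2$ points of $\ell A$ in its interior. Hence
$$|\ell A|\gtrsim|A|\,m/s. \tag{14}$$

For each $a\in\ell A$, fix a sequence $a^\sigma\in\Omega_{m/100}$ converging to $a$, which exists by subadditivity. Put $e_k(a)=\lim d_k(a^\sigma)^2$, so that $\sum_ke_k(a)\le m/100$.

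At least $m/2$ indices $k\in\{2,\dots,m\}$ have $P_k\le4B/m$. For one of them, the average of $e_{k-1}+e_k$ over $\ell A$ is at most $1/25$. Fix this $k$. At least half the points of $\ell A$ satisfy $e_{k-1}+e_k\le2/25$.

Let $\omega\ne0$ be the difference of two such points. Along the difference of their sequences, both $d_{k-1}^2$ and $d_k^2$ have limits at most $8/25<3/4$. If $\langle\omega,v_k\rangle=0$, then $\langle\omega,v_{k-1}\rangle\ne0$, which contradicts (13) at index $k-1$. So $\langle\omega,v_k\rangle\ne0$, and (13) at index $k$ forces
$$|\langle\omega,v_{k+1}\rangle|>\tfrac14\sqrt{m/B}.$$
The projections of these points on $v_{k+1}$ lie in an interval of length $\sqrt m/5$. Hence $|\ell A|\le2(1+\sqrt B)$. With (14), this gives (12).

*Step 5: summing the level sets.* By (11) and (12), the integral in (9) over $\Omega_{s_0}$ is eventually at most
$$\sum_{s=1}^{s_0}e^{1-s}\operatorname{area}(\Omega_s)\lesssim\frac{1+\sqrt B/m}{m\sigma^2}.$$
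Outside $\Omega_{s_0}$ we have $|\omega|^2+\sum_{k\ge3}d_k^2>s_0-2$. The remaining integral is therefore at most
$$e^{1-s_0/2}\int e^{-|\omega|^2/2}|\phi_1\phi_2|^2d\omega=2\pi e^{1-s_0/2}\,\mathbb Ee^{-|\zeta|^2/2}, \tag{15}$$
where $\zeta=\eta_1-\eta_1'+\eta_2-\eta_2'$ is built from i.i.d. $\mathcal N(0,\sigma^2)$ variables $Y_1,Y_1',Y_2,Y_2'$.

Suppose $|\zeta|\le r$, and let $\{k,l\}=\{1,2\}$. At the cost of a factor of four in probability, assume that $|f_k(Y_k)|$ is the largest of the four relay output magnitudes. Projecting $\zeta$ orthogonally to $v_l$ and using $\sin(\pi/m)\ge1/m$ gives
$$|Y_k-Y_k'|\le m\big(r+4|f_k(Y_k)|\big).$$
This event has probability at most
$$\mathbb E_{\mathbb Q}\min\big\{1,\ m(r+4|f_k(Y_k)|)/\sigma\big\}\lesssim m(r+\sqrt B)/\sigma,$$
by the total variation bound. Given the other three variables, projecting $\zeta$ orthogonally to $v_{l+1}$ confines $Y_l'$ to an interval of length $2mr$. Thus
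$$\Pr(|\zeta|\le r)\lesssim m^2r(r+\sqrt B)/\sigma^2 .$$
Integrating against $re^{-r^2/2}$ gives $\mathbb Ee^{-|\zeta|^2/2}\lesssim m^2\sqrt B/\sigma^2$. Since $m^4e^{-s_0/2}\lesssim1$, the quantity (15) is $\lesssim\sqrt B/(m^2\sigma^2)$. This proves (9) and the lemma. ∎

## VII. Conclusion

For a real Gaussian relay chain with any nonsingular noise covariance and average power constraints, memoryless instantaneous relays come within $\frac12\log(\pi en/6)$ of a bound that holds for unlimited lookahead. For even $n$, the worst-case gap to this bound is at most half a bit smaller than this guarantee. Its exact value is not determined here.

Relay timing, which is irrelevant for independent noises, thus matters in two ways. Removing the delay can increase capacity without bound on a four-node chain. Adding lookahead can increase it by a further $\frac12\log n+O(1)$, and no more.
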